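# Exact Minimax Rates for Iterated Conditional Expectations on DAGs and Regression Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ICE algorithm of Baranyi and Bolla predicts the responses of a graphical model from its context variables by iterated local averaging. Their main theorem asserts consistency, without a rate, for a limit that need not be the optimal predictor. We show that this assertion can fail, and that iterating the smoothing weights instead of the predicted values gives consistency for the optimal predictor. We then determine the minimax rate of prediction, up to constant factors, on every DAG and every regression graph. On a DAG with $\beta$-smooth conditional distributions it is $n^{-2\beta/(2\beta+c)}(\log n)^{\nu-1}$. Here $c$ is the largest number of *context* parents of a relevant response, and $\nu$ is a matching number. An explicit iteration of local smoothers attains this rate. With smooth conditional densities the logarithm disappears.

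*Keywords:* graphical models, nonparametric regression, iterated conditional expectation, minimax rate, mixed smoothness

## 1. Introduction

In a regression graph [2], the variables $X_1,\dots,X_d$ are grouped into chain components $C_1,\dots,C_\ell$. The last component $C=C_\ell$ holds the context variables $\mathbf Z=\mathbf X_C$, and the others hold the responses. Arrows lead to components of lower index, and dashed lines may join responses within a component. We regard a DAG (directed acyclic graph) as the case of one-element response components.

Given $n$ independent complete observations, a target $Y=X_1$ is to be predicted from the context of a new case. The optimal predictor and the excess error of an estimate are
$$m(\mathbf z)=\mathbb E(Y\mid \mathbf Z=\mathbf z),\qquad R(\hat m)=\mathbb E[\hat m(\mathbf Z)-m(\mathbf Z)]^2 .$$

The ICE (Iterated Conditional Expectation) algorithm [1] smooths each response on its parents and substitutes the predicted values into the subsequent smoothers. Theorems 3.1 and 3.2 of [1] concern absolutely continuous distributions with finite variances. They state that consistent smoothers, iterated in this way, converge in mean square to the composition of the regression functions. This composition generally differs from $m$, and the convergence itself can fail (Section 2.2). We therefore modify the iteration and prove the following.

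- If the weights of the usual local averaging smoothers are iterated, then $R\to0$ under the distributional assumptions of [1] (Theorem 3.1).
- A second, polynomial-time iteration is consistent without absolute continuity. If the conditional distributions are smooth in their context arguments and the context density is bounded, its error is at most of order
$$n^{-2/(2+\rho)}(\log n)^{\nu-1},$$
where $\rho$ and $\nu$ are explicit parameters of the graph and the smoothness (Theorem 3.2).
- On every graph, no estimator has a better order, including the power of the logarithm (Theorem 4.1).
- For smooth conditional densities and a bounded target, the exact order is $n^{-2/(2+\rho)}$ (Theorem 4.2).

Earlier rates depend on larger dimensions. Direct regression on $q$ context variables has Stone's rate $n^{-2\beta/(2\beta+q)}$ [5], and a single ICE step has the same rate with the number of parents in place of $q$. The closest results for graphical models are those of Bos and Schmidt-Hieber [7] and Bartl and Eckstein [8]. They estimate the whole distribution, and their rates involve all parents of a vertex. The same holds for noise-free compositions of smooth functions [9]. In our DAG rate only context parents count, and no continuity in the other parents is required. For infinite sums of products of smooth functions, the exponents in [10, 11] depend on the decay of the terms. The proof of Theorem 4.2 needs only a bound on their total mass.

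Several tools are borrowed. Composing conditional distributions is the idea of the g-formula [19], and empirical versions are composed in [8] under Lipschitz conditions. Our approximation spaces are of hyperbolic cross type [12], whose use in statistics is well established [13, 14]. Repeated smoothing of residuals underlies ACE [15] and $L_2$ boosting [16]. Appending the new case with response zero is the Vovk–Azoury–Warmuth device, which we analyze by the leave-one-out method of [17, 18]. Making observed variables uninformative through a rough random parameter is in the spirit of [20].

Section 2 defines the algorithms, Section 3 proves consistency and the upper bound, and Section 4 proves optimality. Examples follow in Section 5 and limitations in Section 6. Appendix A collects the standard facts that we use.

## 2. Description of the algorithms

### 2.1. The task on a DAG and on a regression graph

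Markov compatibility is understood in the usual setwise sense [2, 3]. For $B,B'\subset C_i$ with $i<\ell$, we require:

- **(M1)** The law of $\mathbf X_B$ given $\mathbf X_{C_{>i}}$ depends only on the parents $\mathbf X_{\mathrm{pa}(B)}$.
- **(M2)** If $B$ and $B'$ are disjoint and no dashed line joins them, then $\mathbf X_B$ and $\mathbf X_{B'}$ are independent given $\mathbf X_{C_{>i}}$.

The edges inside $C$ play no role.

Let $\mathcal A$ consist of vertex 1 and the responses from which a directed path leads to it. The *blocks* $D_1=\{1\},D_2,\dots,D_s$ are the connected components of the dashed graph induced on $\mathcal A$, listed in the order of the chain components. On a DAG they are single vertices. Put
$$A_j=\mathrm{pa}(D_j)\cap C,\qquad \mathbf U_j=(\mathbf X_{D_{j+1}},\dots,\mathbf X_{D_s}),$$
so that $\mathbf U_{j-1}=(\mathbf X_{D_j},\mathbf U_j)$ and $\mathbf U_s$ is empty.

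By (M1) and (M2), the law of $\mathbf U_0=\mathbf X_{\mathcal A}$ given $\mathbf Z$ is the product of the kernels $K_j(d\mathbf x\mid\mathbf u,\mathbf z)$ of the blocks given their parents. The kernel $K_j$ depends on $\mathbf z$ only through $\mathbf z_{A_j}$. Define
$$P(\mathbf u,\mathbf z)=\int y\,K_1(dy\mid \mathbf u,\mathbf z),\qquad (T_j^{\mathbf z}g)(\mathbf u)=\int g(\mathbf x,\mathbf u)\,K_j(d\mathbf x\mid\mathbf u,\mathbf z).$$
Then $m$ is the iterated conditional expectation
$$m(\mathbf z)=T_s^{\mathbf z}\cdots T_2^{\mathbf z}\,P(\cdot,\mathbf z).\tag{1}$$

Context variables outside $\bigcup_jA_j$ do not enter (1), so we assume $C=\bigcup_j A_j\ne\emptyset$. Let $q=|C|$, and let the law $\mu$ of $\mathbf Z$ be concentrated on $[0,1]^q$. For consistency this is no restriction, since the coordinates can be transformed. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and the Lebesgue $L^2$ norm is $\|\cdot\|_2$.

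### 2.2. Iterating the predicted values

Consider $X_3\to X_2\to X_1$. Let $X_3,X_2,\varepsilon$ be independent and uniform on $[0,1]$, $[-1,1]$ and $[-\frac12,\frac12]$, respectively. If $X_1=X_2^2+\varepsilon$, the composition of the two regression functions is $0$, whereas $m=1/3$.

Now let $X_1=\operatorname{sign}X_2+\varepsilon$. Take partitioning smoothers $S_1,S_2$ with cells of length $1/\lceil n^{1/3}\rceil$ and with $0$ as an endpoint. Both are mean-square consistent [6, Chapter 4]. With probability tending to one no cell is empty, and then $|S_1(S_2(X_3))|\ge\frac12$. Changing the signs of all training values of $X_1$ and $X_2$ preserves this event and the law of the sample, and almost surely changes the sign of the prediction. Hence
$$\liminf_n\ \mathbb E[S_1(S_2(X_3))-g(X_3)]^2\ge\tfrac14\quad\text{for every measurable } g.$$
Thus Theorem 3.1 of [1] needs further assumptions. Its proof restricts an $L^2$ estimate to the graph of a function, which is a null set.

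If every response has a regression that is affine in its non-context parents, as in the Gaussian case, the composition equals $m$ by linearity. In that case our limit is the one intended in [1].

### 2.3. Iterating the weights

Split the sample into $s+1$ parts of size $\lfloor n/(s+1)\rfloor$. For block $j$, write $\boldsymbol\xi=\mathbf X_{\mathrm{pa}(D_j)}$. From the values $\boldsymbol\xi^{(i)}$ in part $j$, compute non-negative weights $W_j^{(i)}(\cdot)$ with sum one. We require Stone's two properties:

- **(S1)** There is a constant $c_0$ such that $\mathbb E\sum_iW_j^{(i)}(\boldsymbol\xi)f(\boldsymbol\xi^{(i)})\le c_0\,\mathbb Ef(\boldsymbol\xi)$ for all $n$ and all $f\ge0$.
- **(S2)** The smoother is mean-square consistent for every bounded response $g(\mathbf X_{D_j},\boldsymbol\xi)$.

Nearest neighbor, partitioning and boxed kernel weights have these properties under the usual conditions [4, 6], with equal weights used when a window is empty.

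Let $\hat K_j=\sum_iW_j^{(i)}\delta_{\mathbf X_{D_j}^{(i)}}$. Define $\hat m_M$ by (1), with $\hat K_j$ in place of $K_j$ and with $y$ replaced by its truncation $[y]_M$ to $[-M,M]$. The estimate $\hat m^{\mathrm W}$ is the $\hat m_M$, $M\in\{1,\dots,\lceil\log n\rceil\}$, with the least squared error on the last part of the sample.

### 2.4. Iterating along partitions of the context

Fix smoothness parameters $\beta_1,\dots,\beta_s>0$ and an integer $p\ge\sum_j\lfloor\beta_j\rfloor$. An *assignment* is a partition $(B_1,\dots,B_s)$ of $C$ with $B_j\subset A_j$, empty parts being allowed. For $h\in\mathbb N_0^C$ put $|h|=\sum_vh_v$ and
$$\omega(h)=\min_{\text{assignments}}\ \sum_j\beta_j\max_{v\in B_j}h_v,\qquad \Lambda=\{h:\ |h|+2\omega(h)\le\log_2n\},$$
where an empty maximum is zero.

Partition $[0,1]^q$ into dyadic boxes with sides $2^{-h_v}$. Let $V_h$ consist of the functions that are, on each box, polynomials of degree at most $p$ in each variable.

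To predict at $\mathbf z$, append the case $(\mathbf z,0)$ to the training pairs $(\mathbf Z^{(i)},Y^{(i)})$, and let $\mathbf y\in\mathbb R^{n+1}$ be the resulting response vector. Let $S_h$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the vectors of values of $V_h$ at these $n+1$ points. It is a least squares fit within each box. For $p=0$ it is the empirical conditional expectation given the box. Iterate
$$\mathbf F_0=\mathbf 0,\qquad \mathbf F_{k+1}=\mathbf F_k+\bar S(\mathbf y-\mathbf F_k),\qquad \bar S=\frac1{|\Lambda|}\sum_{h\in\Lambda}S_h.\tag{2}$$
The prediction $\hat m^{\mathrm P}(\mathbf z)$ is the last coordinate of $\mathbf F_{n|\Lambda|}$. For a fixed graph, its cost is polynomial in $n$.

## 3. Consistency and rate of convergence

### 3.1. Consistency of the iterated weights

**Theorem 3.1.** *Let the joint distribution be absolutely continuous and Markov compatible with a DAG or a regression graph, and let $\mathbb EY^2<\infty$. Under (S1) and (S2), $R(\hat m^{\mathrm W})\to0$.*

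*Proof.* Let $\pi_j(\cdot\mid\mathbf z)$ be the conditional law of $\mathbf U_j$, and let $\hat\pi_j$ be its analogue built from $\hat K_{j+1},\dots,\hat K_s$. Let $\mu_j$ be the law of $(\mathbf U_j,\mathbf Z)$, and put $\bar\mu_j(d\mathbf u,d\mathbf z)=\mathbb E\hat\pi_j(d\mathbf u\mid\mathbf z)\,\mu(d\mathbf z)$. Writing $\|\cdot\|$ for the total variation norm, we prove by descending induction that

- (a) $\|\bar\mu_j-\mu_j\|\to0$;
- (b) $e_j(g):=\mathbb E\left|\int g(\mathbf u,\mathbf Z)(\hat\pi_j-\pi_j)(d\mathbf u\mid\mathbf Z)\right|\to0$ for every bounded Borel $g$.

Both are trivial for $j=s$. Assume them for $j$.

By absolute continuity, $K_j(\boldsymbol\xi)$ takes values in a separable $L^1$ space. So for every $\epsilon>0$ there is a finitely valued $K'$ with $\mathbb E\|K_j(\boldsymbol\xi)-K'(\boldsymbol\xi)\|\le\epsilon$. Apply (S2) to the indicators of the level sets of $K'$, and (S1) to the approximation error. This gives
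$$\limsup_n\mathbb E\sum_iW_j^{(i)}(\boldsymbol\xi)\,\|K_j(\boldsymbol\xi^{(i)})-K_j(\boldsymbol\xi)\|\le(c_0+1)\epsilon .$$
The weights depend only on the parent coordinates, so $\bar K_j:=\mathbb E\hat K_j=\mathbb E\sum_iW_j^{(i)}(\cdot)K_j(\boldsymbol\xi^{(i)})$. Consequently $\int\|\bar K_j-K_j\|\,d\mu_j\to0$. Independence of the parts gives $\bar\mu_{j-1}=\bar\mu_j\otimes\bar K_j$, and (a) follows for $j-1$.

For $g=g_1(\mathbf x)g_2(\mathbf u,\mathbf z)$ with $|g_1|,|g_2|\le1$, independence also gives
$$e_{j-1}(g)\le\int\mathbb E|(\hat K_j-K_j)g_1|\,d\bar\mu_j+e_j(g_2K_jg_1).$$
The first term tends to zero by (S2) and (a), and the second by (b). Any bounded $g$ can be approximated in $L^1(\mu_{j-1})$ by linear combinations $g'$ of such products. Moreover,
$$e_{j-1}(g-g')\le\int|g-g'|\,d(\bar\mu_{j-1}+\mu_{j-1})\to2\int|g-g'|\,d\mu_{j-1}.$$
This completes the induction.

Taking $j=0$ and $g=[y]_M$, and using boundedness, we get $\limsup_nR(\hat m_M)\le\mathbb E(Y-[Y]_M)^2$.

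Finally, condition on the first $s$ parts. The average of $\hat m_M(\mathbf Z^{(i)})^2-2Y^{(i)}\hat m_M(\mathbf Z^{(i)})$ over the last part has mean $\|\hat m_M-m\|_\mu^2-\|m\|_\mu^2$ and standard deviation $O(M^2/\sqrt n)$. Hence
$$R(\hat m^{\mathrm W})\le\min_MR(\hat m_M)+O(\log^3n/\sqrt n)\to0.\qquad\square$$

### 3.2. Rate of the iteration along partitions

For $f$ on $[0,1]^A$, let $\|f\|_{(\beta)}$ be the least $M$ with two properties: $|f|\le M$, and on every subcube of side $\delta$ the function $f$ is uniformly within $M\delta^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$. This is the Hölder–Zygmund norm. By Taylor's formula it is at most a constant times the usual Hölder norm. For $A=\emptyset$ it is the absolute value.

**Assumption 3.1.** Let $L\ge2$. We have $\mathbb E(Y^2\mid\mathbf Z)\le L^2$. Moreover, there are positive Borel functions $w_j$ of $\mathbf U_j$, with $w_s=1$, and versions of the kernels such that for all $\mathbf u$:

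1. $\|P(\mathbf u,\cdot)\|_{(\beta_1)}\le Lw_1(\mathbf u)$;
2. if $j\ge2$ and $g$ is Borel with $|g|\le w_{j-1}$, then $\|\mathbf z_{A_j}\mapsto(T_j^{\mathbf z}g)(\mathbf u)\|_{(\beta_j)}\le Lw_j(\mathbf u)$.

With $w_j=1$, condition 2 says that each kernel is smooth in total variation as a function of its context parents. General weights allow unbounded regressions.

The two graph parameters are defined as follows. Put
$$\rho=\max_j|A_j|/\beta_j,$$
and call block $j$ *critical* if it attains the maximum. Let $\nu$ be the largest number of critical blocks whose sets $A_j$ are pairwise disjoint. For $n\ge2$ write
$$a=\frac{\log_2n}{2+\rho},\qquad r_n=n^{-2/(2+\rho)}=2^{-2a}=2^{\rho a}/n .$$
Constants implicit in $\lesssim$ and $\asymp$ depend only on the graph, the $\beta_j$, $p$ and $L$.

The first lemma shows that the gains from smoothness multiply along the iteration (1).

**Lemma 3.1.** *Under Assumption 3.1, $m=\sum_hf_h$ uniformly, where the $f_h\in V_h$ are orthogonal with respect to Lebesgue measure and $\sup|f_h|\lesssim2^{-\omega(h)}$.*

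*Proof.* Let $\mathcal V_{j,t}$ be the space of piecewise polynomials of coordinate degree at most $\lfloor\beta_j\rfloor$ on the dyadic cubes of side $2^{-t}$ in $[0,1]^{A_j}$. Let $\mathcal L_{j,t}$ be cubewise Lagrange interpolation onto this space, at a rescaled fixed grid of interior nodes. These operators reproduce polynomials and are uniformly bounded in the supremum norm. With $\mathcal L_{j,-1}=0$ and $\Delta_{j,t}=\mathcal L_{j,t}-\mathcal L_{j,t-1}$, it follows that
$$f=\sum_{t\ge0}\Delta_{j,t}f,\qquad\sup|\Delta_{j,t}f|\lesssim2^{-\beta_jt}\|f\|_{(\beta_j)}.\tag{3}$$

Each $\Delta_{j,t}f$ is a finite sum $\sum_b\phi_b(\mathbf z)f(\mathbf z_b)$ with $\phi_b\in\mathcal V_{j,t}$. We may therefore apply $\Delta_{j,t}$ to $\mathbf z\mapsto T_j^{\mathbf z}$ and $\Delta_{1,t}$ to $\mathbf z\mapsto P(\cdot,\mathbf z)$. Call the results $T_{j,t}^{\mathbf z}$ and $P_t(\cdot,\mathbf z)$.

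Give functions of $\mathbf U_j$ the norm $\sup|g|/w_j$. By (3) and Assumption 3.1, $P_t$ has norm $\lesssim2^{-\beta_1t}$ and $T_{j,t}^{\mathbf z}$ has operator norm $\lesssim2^{-\beta_jt}$, uniformly in $\mathbf z$. Their sums over $t$ are $P$ and $T_j^{\mathbf z}$. Expanding (1), we obtain
$$m=\sum_{t\in\mathbb N_0^s}m_t,\qquad m_t(\mathbf z)=T^{\mathbf z}_{s,t_s}\cdots T^{\mathbf z}_{2,t_2}P_{t_1}(\cdot,\mathbf z),\qquad\sup|m_t|\lesssim2^{-\beta\cdot t}.\tag{4}$$
The function $m_t$ is a finite linear combination of products with one factor from each $\mathcal V_{j,t_j}$. So $m_t\in V_{h(t)}$, where $h_v(t)=\max\{t_j:v\in A_j\}$.

Let $\Pi_k$ be the Lebesgue-orthogonal projection onto univariate piecewise polynomials of degree at most $p$ on dyadic intervals of length $2^{-k}$, and let $\Pi_{-1}=0$. The operators $Q_h=\bigotimes_v(\Pi_{h_v}-\Pi_{h_v-1})$ map into $V_h$, have orthogonal ranges, and are uniformly bounded in the supremum norm. Also $m_t=\sum_{h\le h(t)}Q_hm_t$ everywhere. Put
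$$f_h=\sum_{t:\,h(t)\ge h}Q_hm_t .$$
We have $h(t)\ge h$ exactly when some assignment satisfies $t_j\ge\max_{v\in B_j}h_v$ for all $j$. Summing a geometric series for each assignment gives $\sum_{t:h(t)\ge h}2^{-\beta\cdot t}\lesssim2^{-\omega(h)}$. Since $|h|\le\rho\,\omega(h)$, these bounds are summable over $h$, which justifies the rearrangement $m=\sum_hf_h$. $\square$

**Lemma 3.2.** *For $\gamma\in\{\frac12,1\}$,*
$$\sum_h\min\{2^{|h|}/n,\ 2^{-2\omega(h)}\}^\gamma\lesssim r_n^\gamma(\log n)^{\nu-1}.$$

*Proof.* It suffices to sum over those $h$ for which a fixed assignment attains $\omega(h)$. Put $t_j=\max_{v\in B_j}h_v$, and $e_v=t_j-h_v\ge0$ for $v\in B_j$. The pair $(t,e)$ determines $h$. Define
$$x=\beta\cdot t-a,\qquad y=\sum_j(\rho\beta_j-|B_j|)t_j+|e|\ge0 .$$
Then $|h|=\rho\,\beta\cdot t-y$, so the minimum in the statement is $r_n2^{\min(\rho x-y,\,-2x)}$.

For $x\le0$, the exponent is at most $-\rho|x|-y$. For $x>0$, average its two entries with weights $1/(2+\rho)$ and $(1+\rho)/(2+\rho)$ to bound it by $-x-y/(2+\rho)$. Each summand is thus at most $r_n^\gamma2^{-c(|x|+y)}$ for some $c>0$.

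Let $J=\{j:|B_j|=\rho\beta_j\}$. For $j\in J$, block $j$ is critical and $B_j=A_j$. These sets are disjoint, so $|J|\le\nu$.

Fix $e$ and $(t_j)_{j\notin J}$. Then $y$ is fixed, and $x=\sum_{j\in J}\beta_jt_j-a'$ with $a'\le a$. The number of vectors $(t_j)_{j\in J}$ with $\sum_{j\in J}\beta_jt_j\in[i,i+1)$ is $\lesssim(1+i)^{\nu-1}$. Hence the sum of $2^{-c|x|}$ over these vectors is $\lesssim(1+a)^{\nu-1}$. All remaining indices have positive coefficients in $y$, so the sum of $2^{-cy}$ over them is bounded. $\square$

**Lemma 3.3.** *Let $v(\mathbf z)=\mathbb E(Y^2\mid\mathbf Z=\mathbf z)$ be integrable, and put $N_\Lambda=\sum_{h\in\Lambda}\dim V_h$. For all $g_h\in V_h$ and $M>0$,*
$$R(\hat m^{\mathrm P})\le4\Big\|m-\sum_{h\in\Lambda}g_h\Big\|_\mu^2+\frac2n\sum_{h\in\Lambda}\|g_h\|_\mu^2+\frac{2MN_\Lambda}n+2\,\mathbb E(v(\mathbf Z)-M)_+ .$$

*Proof.* Put $k=n|\Lambda|$, $G=(\mathrm{Id}-\bar S)^k$ and $H=\mathrm{Id}-G$. Iteration (2) gives $\mathbf F_k=H\mathbf y$. The matrix $H$ is symmetric with eigenvalues in $[0,1]$, and $\operatorname{tr}H\le\operatorname{rank}\bar S\le N_\Lambda$. Let $H^\circ$ be its diagonal part.

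Let $\mathbf Y,\mathbf m,\mathbf g_h$ be the vectors of values at all $n+1$ cases, including the true response of the new case. The matrix $H$ depends only on the context values and is equivariant under their permutations. By exchangeability,
$$(n+1)R(\hat m^{\mathrm P})=\mathbb E\|(H-H^\circ)\mathbf Y-\mathbf m\|^2.$$
Condition on the context values, and let $\sigma_i^2$ be the conditional variances. Since $\sum_{i'}H_{i'i}^2\le H_{ii}\le1$, the conditional expectation is at most
$$2\|G\mathbf m\|^2+\sum_iH_{ii}(2m_i^2+\sigma_i^2)\le2\|G\mathbf m\|^2+2MN_\Lambda+2\sum_i(v(\mathbf Z^{(i)})-M)_+ .$$

Let $\mathbf g=\sum_h\mathbf g_h$. For a unit vector $\mathbf b$,
$$\langle G\mathbf g,\mathbf b\rangle^2=\Big(\sum_h\langle\mathbf g_h,S_hG\mathbf b\rangle\Big)^2\le|\Lambda|\,\langle\bar SG^2\mathbf b,\mathbf b\rangle\sum_h\|\mathbf g_h\|^2\le\frac1{2n}\sum_h\|\mathbf g_h\|^2,$$
because $x(1-x)^{2k}\le1/(2k)$ on $[0,1]$. Thus $\|G\mathbf m\|^2\le2\|\mathbf m-\mathbf g\|^2+n^{-1}\sum_h\|\mathbf g_h\|^2$. Taking expectations proves the claim. $\square$

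The three lemmas give the main upper bound.

**Theorem 3.2.** *Let the joint distribution be Markov compatible with a DAG or a regression graph.*

*(a) If $\mathbb EY^2<\infty$, then $R(\hat m^{\mathrm P})\to0$ for every choice of the $\beta_j$.*

*(b) Under Assumption 3.1, $R(\hat m^{\mathrm P})\lesssim r_n(\log n)^{2(\nu-1)}$ for every context distribution.*

*(c) If, in addition, $\mu$ has a density bounded by $L$, then*
$$R(\hat m^{\mathrm P})\lesssim n^{-2/(2+\rho)}(\log n)^{\nu-1}.$$

*Proof.* The set $\Lambda$ consists of those $h$ with $2^{|h|}/n\le2^{-2\omega(h)}$. Since $\dim V_h=(p+1)^q2^{|h|}$, Lemma 3.2 gives
$$N_\Lambda/n\lesssim r_n(\log n)^{\nu-1}\to0.$$

For (a), dyadic step functions are dense in $L^2(\mu)$, and every fixed $h$ eventually belongs to $\Lambda$. Apply Lemma 3.3 with a single nonzero $g_h$ close to $m$. Let $n\to\infty$, then $M\to\infty$, and finally $g_h\to m$.

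For (b) and (c), take $M=L^2$ and $g_h=f_h$ from Lemma 3.1. The second term of Lemma 3.3 is $\lesssim1/n$, and the fourth vanishes. In case (b), the first term is $\lesssim(\sum_{h\notin\Lambda}2^{-\omega(h)})^2$, and Lemma 3.2 applies with $\gamma=\frac12$. In case (c), the density bound and orthogonality make it $\lesssim\sum_{h\notin\Lambda}2^{-2\omega(h)}$, and Lemma 3.2 applies with $\gamma=1$. $\square$

## 4. Optimality of the rate

Let $\mathcal P$ be the class of distributions in Theorem 3.2(c). The infima below run over all estimators that know the graph and see the complete sample, including the intermediate responses.

### 4.1. When the conditional distributions are smooth

By Fact A.1, after one dilation, translation and normalization, there is a function $\psi$ supported in $(0,1)$ with $|\psi|\le1$ and with more than $\max_j\beta_j$ continuous derivatives, such that the functions $\psi(2^tx-k)$ are orthogonal. Choose a smooth $\chi$ supported in $(0,1)$ with $|\psi|\le\chi\le1$.

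For a dyadic cube $I\subset[0,1]^{A_j}$ of level $t$, that is, of side $2^{-t}$, let $\psi_I$ and $\chi_I$ be the tensor products rescaled to $I$ and multiplied by $2^{-\beta_jt}$. Every finite sum with $|b_I|,|b_I'|\le1$ satisfies
$$\Big\|\sum_I(b_I\psi_I+b'_I\chi_I)\Big\|_{(\beta_j)}\lesssim1.\tag{5}$$
Indeed, its level-$t$ part is $\lesssim2^{-\beta_jt}$, and the derivatives of this part of order $k=\lfloor\beta_j\rfloor+1$ are $\lesssim2^{(k-\beta_j)t}$. On a cube of side $\delta$, replace the levels with $2^{-t}\ge\delta$ by their Taylor polynomials and the others by zero. Both errors sum to $\lesssim\delta^{\beta_j}$.

For every $v\in\mathcal A\setminus\{1\}$, fix a child $\mathrm{ch}(v)\in\mathcal A$. Following these children always leads to vertex 1.

**Theorem 4.1.** *For every DAG and every regression graph,*
$$\inf_{\hat m}\sup_{\mathcal P}R(\hat m)\asymp n^{-2/(2+\rho)}(\log n)^{\nu-1}.$$
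*The lower bound holds already for absolutely continuous distributions with uniform context and responses in $[-1,1]$.*

*Proof.* Only the lower bound remains. Critical blocks will emit random labels, which travel to the target in encoded form. Let $\mathbf Z$ be uniform, let $J$ index $\nu$ critical blocks with disjoint $A_j$, and let $\kappa>0$ be a sufficiently small constant.

*Step 1: the regression functions.* Let $\mathcal I$ consist of the tuples $\mathbf I=(I_j)_{j\in J}$ of dyadic cubes $I_j\subset[0,1]^{A_j}$ whose levels satisfy
$$a\le\sum_{j\in J}\beta_jt_j<a+\max_j\beta_j.$$
Any choice of $\nu-1$ levels $t_j\le a/(\nu\beta_j)$ can be completed to such a level vector. Each level vector carries $2^{\sum_J|A_j|t_j}\ge2^{\rho a}$ tuples. The functions $\varphi_{\mathbf I}=\frac16\kappa^\nu\prod_{j\in J}\psi_{I_j}$ are orthogonal, and
$$|\mathcal I|\gtrsim2^{\rho a}a^{\nu-1},\qquad\|\varphi_{\mathbf I}\|_2^2\asymp\kappa^{2\nu}/n.\tag{6}$$
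Fix $\theta\in\{\pm1\}^{\mathcal I}$, extended by zero outside $\mathcal I$.

Given $\mathbf Z=\mathbf z$, draw independent labels $\lambda_j$ for $j\in J\setminus\{1\}$. For each cube $I$ occurring in position $j$ of $\mathcal I$, and for $\sigma=\pm1$, let
$$\mathbb P(\lambda_j=(I,\sigma)\mid\mathbf z)=\tfrac\kappa2\big(\chi_I(\mathbf z)+\sigma\psi_I(\mathbf z)\big).$$
With the remaining probability the label is void. This is a valid distribution by (5).

Put $\eta=0$ if some label is void. Otherwise, writing $\lambda_j=(I_j,\sigma_j)$, put
$$\eta=\frac16\prod_{j\in J\setminus\{1\}}\sigma_j\times\begin{cases}\theta_{\mathbf I},&1\notin J,\\ \kappa\sum_{I_1}\theta_{\mathbf I}\psi_{I_1}(\mathbf z),&1\in J.\end{cases}$$
Then $|\eta|\le\frac16$. Give $Y$ the density $\frac12(1+3\eta y)$ on $[-1,1]$, whose mean is $\eta$. Averaging over the labels, $Y$ given $\mathbf Z=\mathbf z$ has density
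$$\tfrac12(1+3m_\theta(\mathbf z)y),\qquad m_\theta=\sum_{\mathbf I}\theta_{\mathbf I}\varphi_{\mathbf I}.\tag{7}$$

*Step 2: realization on the graph.* Identify each finite label set with a cyclic group, and regard the labels as elements of the direct sum $\Gamma$ of these groups. Put $\lambda_j=0$ for the other $j\ge2$. Independently for each $j\ge2$, draw $(\alpha_v)_{v\in D_j}$ uniformly from $\Gamma^{D_j}$ subject to $\sum_v\alpha_v=\lambda_j$. Define messages recursively by
$$\zeta_v=\alpha_v+\sum_{u:\,\mathrm{ch}(u)=v}\zeta_u,\qquad v\in\mathcal A\setminus\{1\}.$$
Then $\sum_{\mathrm{ch}(u)=1}\zeta_u=\sum_{j\ge2}\lambda_j$, which determines all labels.

Put $N=dn^2$ and divide $[0,1]$ into $N|\Gamma|$ equal intervals. For each $v$, fix a *code*: a bijection from $\Gamma\times\{1,\dots,N\}$ onto these intervals. Draw an independent uniform index $k_v$, and let $X_v$ be uniform on the interval coding $(\zeta_v,k_v)$. Responses outside $\mathcal A$ are independent and uniform. The joint distribution is absolutely continuous, and $\eta$ is a function of the parents of $Y$.

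To check (M1) and (M2), let $B\subset C_i$ and condition on $\mathbf X_{C_{>i}}$. Different blocks in $C_i$ are then independent. A block contained in $B$ has a law depending only on its parents. A block that is not contained in $B$ contributes independent uniform variables, because every proper subfamily of its $\alpha_v$ is independent and uniform. This proves (M1). It also proves (M2), since a connected block contained in $B\cup B'$ lies entirely in $B$ or in $B'$.

For $|g|\le1$, the function $(T_j^{\mathbf z}g)(\mathbf u)$ is a combination of the label probabilities with coefficients in $[-1,1]$ that do not depend on $\mathbf z$. By (5), its norm is at most $1+O(\kappa)\le2$. The required bound on $P=\eta$ also follows from (5). So the distribution lies in $\mathcal P$, with $w_j=1$, for every choice of the codes.

*Step 3: the intermediate responses do not help.* Choose $\theta$ and all codes independently and uniformly. Let $\mathcal E$ be the event that, for each $v$, the $n$ sampled indices $k_v^{(i)}$ are distinct. It has probability at least $\frac12$ and is independent of $\theta$ and the pairs $(\mathbf Z^{(i)},Y^{(i)})$.

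Condition on $\theta$, these pairs, the messages, and indices for which $\mathcal E$ holds. For each $v$, the observed intervals form a uniform sample without replacement, independently over $v$. Hence, given $\mathcal E$, the other response coordinates amount to independent randomization. The Bayes risk is therefore at least half of the Bayes risk based on the pairs alone.

The densities (7) are at least $\frac14$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, a change of one sign $\theta_{\mathbf I}$ gives divergence at most $24n\|\varphi_{\mathbf I}\|_2^2\le\frac12$ for the $n$ pairs. Fact A.2 and (6) yield a risk $\gtrsim2^{\rho a}a^{\nu-1}/n$, as required. $\square$

### 4.2. When the conditional densities are smooth

Let $\mathcal P^*$ consist of the distributions in $\mathcal P$ with $|Y|\le L$ for which every $K_j$, $j\ge2$, has a Borel density $k_j$ with respect to a $\sigma$-finite measure $d\mathbf x$, and
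$$\|k_j(\mathbf x\mid\mathbf u,\cdot)\|_{(\beta_j)}\le b_j(\mathbf x,\mathbf u),\qquad\int w_{j-1}(\mathbf x,\mathbf u)\,b_j(\mathbf x,\mathbf u)\,d\mathbf x\le Lw_j(\mathbf u)\tag{8}$$
for some Borel functions $b_j$. For suitable $L$, this covers the customary models on a cube with Hölder conditional densities.

**Theorem 4.2.** *For every DAG and every regression graph,*
$$\inf_{\hat m}\sup_{\mathcal P^*}R(\hat m)\asymp n^{-2/(2+\rho)}.$$

*Proof. Upper bound.* Let $\mathcal G_t$ be the compact symmetric set of products $\prod_jg_j$ with $g_j\in\mathcal V_{j,t_j}$ and $\sup|g_j|\le1$. The terms of (4) now take the form
$$m_t=\int\Delta_{1,t_1}P\ \prod_{j\ge2}\Delta_{j,t_j}k_j\ d\mathbf x_{D_2}\cdots d\mathbf x_{D_s}.$$
Successive integration in (8) gives $\int w_1\prod_{j\ge2}b_j\le L^{s-1}$. Together with (3), this shows that
$$m_t\in c_12^{-\beta\cdot t}\operatorname{conv}\mathcal G_t$$
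for a constant $c_1$.

Put $\tau=\beta\cdot t$ and $y=\tau-\max_j\beta_jt_j$. Let $\mathcal H_t(\delta)$ be the logarithm of the $\delta$-covering number of $\operatorname{conv}\mathcal G_t$ in $\|\cdot\|_2$. It is zero for $\delta\ge1$. For $\delta<1$ we claim
$$\mathcal H_t(\delta)\lesssim2^{\rho\tau}\min\{1,\ 2^{-\rho y}\delta^{-2}\}\log(3/\delta).\tag{9}$$
The first bound is the volume bound in a space of dimension $\lesssim2^{\rho\tau}$. For the second, cover the factors separately in the supremum norm. This gives a $\delta/2$-net of $\mathcal G_t$ with log-cardinality $\lesssim2^{\rho(\tau-y)}\log(3/\delta)$. By Fact A.3, the averages of $\lceil4/\delta^2\rceil$ points of this net form a $\delta$-net of the convex hull.

Now put
$$x=\tau-a,\qquad r=|x|+y,\qquad\epsilon=\frac{\rho}{4\rho+8},\qquad\delta_t=2^{x-\epsilon r}.$$
For every fixed $c>0$,
$$\sum_t2^{-cr}\ \text{ is bounded uniformly in } a.\tag{10}$$
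To see this, fix an index $j$ maximizing $\beta_jt_j$, so that $y=\sum_{i\ne j}\beta_it_i$. Sum $2^{-c|x|}$ over $t_j$, and then $2^{-cy}$ over the other indices.

Approximate each $m_t$ using a $\delta_t$-net, taking the net $\{0\}$ when $\delta_t\ge1$. Since $y\le\tau$ and $\epsilon<\frac14$, only finitely many $\delta_t$ are below one. By (10), the total error is
$$\lesssim\sum_t2^{-\tau}\delta_t=2^{-a}\sum_t2^{-\epsilon r}\lesssim2^{-a}.$$

If $\delta_t<1$, then $x<\epsilon r$, and (9) gives
$$\mathcal H_t(\delta_t)\lesssim2^{\rho a}(1+r)\,2^{\min\{\rho x,\ (\rho-2)x-\rho y+2\epsilon r\}}.$$
For $x\le-\epsilon r$, the first entry of the minimum is at most $-\rho\epsilon r$. Otherwise $|x|<\epsilon r$ and $y>(1-\epsilon)r$, so the second entry is at most $-\rho r+(2\rho+4)\epsilon r=-\rho r/2$. By (10), $\sum_t\mathcal H_t(\delta_t)\lesssim2^{\rho a}$.

The possible functions $m$ therefore have a net of radius $\lesssim2^{-a}$ and log-cardinality $\lesssim2^{\rho a}$. Truncate its members to $[-L,L]$ and choose one by least squares. Since $\|\cdot\|_\mu^2\le L\|\cdot\|_2^2$, Fact A.4 gives a risk $\lesssim2^{-2a}+2^{\rho a}/n=2r_n$.

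*Lower bound.* Take one critical block $D=D_j$. Put $f_\theta=\kappa\sum_I\theta_I\psi_I$, summing over all cubes of level $\lceil a/\beta_j\rceil$. Let $\mathbf Z$ be uniform, and give $\mathbf X_D$ the conditional density
$$2^{-|D|}\Big(1+f_\theta(\mathbf z)\prod_{v\in D}x_v\Big)\quad\text{on }[-1,1]^D.$$

Let $F$ be the set of vertices reached from $D$ by applying $\mathrm{ch}$ at least once. It is empty if $D=\{1\}$. Give each $v\in F$ the conditional density $\frac12(1+\frac12x_v\prod_ux_u)$ on $[-1,1]$, where $u$ runs over the vertices of $D\cup F$ with $\mathrm{ch}(u)=v$. These draws are conditionally independent, and all other responses are independent and uniform.

Proper subvectors of $\mathbf X_D$ are uniform given the past, so (M1) and (M2) follow as in Step 2 above. By (5), the distribution belongs to $\mathcal P^*$ for small $\kappa$. Integrating out the vertices of $F$ in increasing order of their components gives
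$$m_\theta=6^{-|F|}\,\mathbb E\Big(\prod_{v\in D}X_v\ \Big|\ \mathbf Z\Big)=6^{-|F|}3^{-|D|}f_\theta .$$

Only the kernel of $D$ depends on $\theta$. Changing one sign therefore gives divergence at most $8n\kappa^2\|\psi_I\|_2^2\le\frac12$ for the complete sample. There are at least $2^{\rho a}$ cubes, each with $\|\psi_I\|_2^2\asymp1/n$. Fact A.2 gives a risk $\gtrsim r_n$. $\square$

The densities in this lower bound are bounded away from zero and are polynomials in the responses. Additional smoothness in the response variables thus cannot improve the rate.

## 5. Application and practical considerations

### 5.1. Examples

Consider a DAG with equations $X_j=f_j(\mathbf U_j,\mathbf Z_{A_j})+\varepsilon_j$ and independent standard Gaussian errors. Suppose the Hölder norms of order $\beta_j$ of the functions $f_j(\mathbf u,\cdot)$ are bounded uniformly in $\mathbf u$. Then Assumption 3.1 holds with $w_j=1$, because the Gaussian convolution of a bounded function has bounded derivatives of all orders. The dependence on $\mathbf u$ need only be measurable.

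For common smoothness $\beta$, the theorems give the following rates over $\mathcal P$.

- In the simulated graph of [1, Section 5.1], the sets $A_j$ are $\emptyset,\{6,7\},\{8\},\{5\}$. The rate is $n^{-2\beta/(2\beta+2)}$, although the target has three parents and there are four context variables.
- Let each of $q$ context variables have its own child, and let these children be the parents of $Y$. Both direct regression and the last ICE step are $q$-dimensional. The rate is nevertheless $n^{-2\beta/(2\beta+1)}(\log n)^{q-1}$. Adding arrows among the children does not change it.
- If those children are instead joined by a dashed path, they form a single block and the rate becomes $n^{-2\beta/(2\beta+q)}$. Dashed lines, which the iteration of [1] disregards, can therefore change the exponent.

### 5.2. Practical considerations

- Several targets are predicted one at a time, each with its own set $\mathcal A$.
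- For a categorical target, apply (2) to the class indicators and choose the largest prediction. The excess misclassification probability is at most the sum of the $L^1(\mu)$ errors. If the indicators satisfy the assumptions of Theorem 3.2, it is bounded by a constant times the square root of the corresponding rate.
- If $|Y|\le L$, the graph and the $\beta_j$ need not be known, provided $p$ is large enough. Run (2) on half of the sample for every nonempty $\Lambda\subset\{0,\dots,\lfloor\log_2n\rfloor\}^q$, truncate the results, and select one on the other half. By Fact A.4 the additional risk is $O((\log n)^q/n)=o(r_n)$. This exhaustive selection is not polynomial-time in general.

## 6. Discussion

The difficulty of prediction along a graph is determined by how the context enters the ancestral blocks of the target. The largest ratio $|A_j|/\beta_j$ fixes the exponent, and the matching number $\nu$ fixes the logarithm. Depth and the number of non-context parents affect only the constants. Those constants may grow exponentially with the size of the graph.

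Three questions remain open. First, for arbitrary context distributions and $\nu>1$, there is a logarithmic gap between Theorems 3.2(b) and 4.1. Second, for integer $\beta_j$ the logarithm in Theorem 4.1 is proved for the Zygmund norm; with Lipschitz derivatives instead, our results give the exact exponent but not its logarithmic factor. Theorem 4.2 holds for either norm, since its lower bound uses a single level. Third, the estimator that removes the logarithm in Theorem 4.2 searches a large net, and we do not know an efficient replacement.

## Appendix A. Background material

**Fact A.1** (Daubechies [21]). For every $k$ there is a nonzero, compactly supported $\psi^0\in C^k(\mathbb R)$ such that the functions $\psi^0(2^tx-i)$, $t,i\in\mathbb Z$, are orthogonal.

**Fact A.2** (Assouad's lemma, see [23]). Let $m_\theta=\sum_I\theta_I\varphi_I$, with finitely many $\varphi_I$ orthogonal in $L^2(\mu)$ and with independent uniform signs $\theta_I$. Suppose that changing one sign gives Kullback–Leibler divergence at most $\frac12$ between the laws of the data. Then every estimator, possibly randomized, has average risk at least $\frac14\sum_I\|\varphi_I\|_\mu^2$. Indeed, by Pinsker's inequality each sign is misjudged with probability at least $\frac14$, and Bessel's inequality gives the bound.

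**Fact A.3** (Maurey, see [22]). If $\mathcal G$ lies in the unit ball of a Hilbert space, every point of $\operatorname{conv}\mathcal G$ is within $k^{-1/2}$ of an average of $k$ points of $\mathcal G$.

**Fact A.4** ([6, Theorem 7.1]). Let $|Y|\le L$, and let $\mathcal F$ be a finite set of functions bounded by $L$, chosen independently of an $n$-element sample. The least squares choice $\hat f\in\mathcal F$ on this sample satisfies, conditionally on $\mathcal F$,
$$\mathbb E\|\hat f-m\|_\mu^2\le2\min_{f\in\mathcal F}\|f-m\|_\mu^2+c\,L^2\,\frac{1+\log|\mathcal F|}{n},$$
where $c$ is an absolute constant.
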